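\documentclass[aps,pra,10pt,notitlepage,onecolumn,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{The Quantum Limit to Guaranteed-Cost Tracking of a Diffusing Phase\\ under Relative-Entropy Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fluctuating optical phase must often be estimated in real time with an imperfect model. Guaranteed-cost filters address this for a given beam and detector. Here, we find the best asymptotic guarantee that quantum mechanics allows, for a Wiener phase of diffusion rate $\kappa$ probed without loss at nominal mean photon flux $\N$. The guarantee must hold at every time, for every joint law of the phase and the measurement record within relative entropy $D$ of the nominal law. The cost is a periodic squared error, capped at a tolerance $\delta\in(0,\pi]$. Strategies may use entanglement, quantum memory, feedback and instantaneous multiple passes, with every pass counted in the flux. For fixed $D>0$ and $\delta$, the optimal guaranteed cost at high flux is $[1+o(1)]D\sqrt{\kappa(\delta+\sin\delta)/(\pi\N)}$. Any fixed uncertainty of this kind therefore removes the stochastic Heisenberg scaling $\N^{-2/3}$. For $\delta=\pi$ and $1\ll D\ll\sqrt{\N/\kappa}$, adaptive homodyne detection of a coherent beam is asymptotically optimal among all strategies. The lower bound follows from a sum rule that relates relative entropy to mean photon number. Moreover, we find the asymptotically least flux that gives Gaussian-type error tails out to many standard deviations, and the corresponding limit for a time-averaged cost.
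\end{abstract}

\maketitle

\section{Introduction}

Tracking a fluctuating optical phase is a basic task in communication and metrology. Suppose that the phase diffuses at rate $\kappa$ and the photon flux is $\N$. Adaptive homodyne detection of a coherent beam then has mean-square error $\frac12\sqrt{\kappa/\N}$ at high flux \cite{BW,TSL}, which is the scaling of the standard quantum limit (SQL). This method has been demonstrated \cite{TW}, and squeezed light improves on it \cite{YNW}.

The extent of the possible improvement is understood when the model is exact. Using the waveform Cram\'er-Rao bound \cite{TWC}, Berry, Hall and Wiseman obtained the stochastic Heisenberg scaling $(\kappa/\N)^{2/3}$ for a class of Gaussian beams \cite{BHW}. Berry, Tsang, Hall and Wiseman proved it for arbitrary beams and showed that it is achievable \cite{BTHW}; see Ref.~\cite{KU} for deterministic functions. These upper and lower bounds differ by constant factors, whereas the sharp constant is known for a static phase \cite{GDWB}. Optical loss restores the SQL scaling \cite{MT}, and Roda-Salichs, Ko{\l}ody\'nski and Calsamiglia have recently extended such bounds to general causal strategies \cite{RKC}. Their bound on the error of an optical phase tends to zero with the loss.

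In practice the model is uncertain, and one wants an error bound that holds at all times for every admissible model. Roy, Berry, Petersen and Huntington designed such a guaranteed-cost filter for a coherent beam, linearized homodyne detection and an uncertain relaxation rate \cite{RBPH}. Robust smoothing with squeezed light was treated in Ref.~\cite{RPH}. These works optimize the filter for a given apparatus. They leave open how good a guarantee can be when the apparatus is optimized too, and whether the Heisenberg advantage survives.

In this paper, we answer both questions for the relative-entropy description of uncertainty, which is standard in stochastic robust control and filtering \cite{PJD,BJP}. The error is capped at a tolerance $\delta$, and the true joint law of the phase and the record may lie anywhere within relative entropy $D$ of the nominal one. For a lossless Wiener phase and fixed $D>0$, the least guaranteed cost is asymptotic at high flux to
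\begin{equation}\label{eq:intro}
D\sqrt{\frac{\kappa(\delta+\sin\delta)}{\pi\N}} .
\end{equation}
No linearization is made. The lower bound covers arbitrary states, memories and feedback. The limit is attained by a first-order loop whose phase detector uses multiple passes, which are taken to be instantaneous. For $\delta=\pi$, a single pass suffices.

The uncertainty includes changes to the statistics of the record, and our lower bound relies on this. The result also has a reading that involves no perturbed model. Requiring error tails of Gaussian type and width $\sigma$ out to an angle $\delta\gg\sigma$ limits the saving in flux over a coherent beam to the factor $\pi/(\delta+\sin\delta)$, and this factor is achievable. It equals one at $\delta=\pi$. At $\delta=k\sigma\ll1$, with $k$ large, it gives a Heisenberg limit with a sharp constant (Eq.~(\ref{eq:ksigma})).

Our main tool is the sum rule (\ref{eq:sumrule}). Photon numbers are nonnegative, so amplitudes continue analytically to complex phases, and the Poisson-Jensen inequality applies to them. The same mechanism underlies Bode's integral constraints \cite{Bode} and Khalfin's theorem on non-exponential decay \cite{Khalfin}. Fourier methods were applied to the tails of static phase estimates in Ref.~\cite{IH}. Bounding a filtering error by shifting the signal path goes back to Bobrovsky and Zakai \cite{BZ}. Our construction uses multiple passes \cite{HBB,KK}, the local Dirichlet integral \cite{RS} and the stationary law of a first-order phase-locked loop \cite{Viterbi}.

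The paper is organized as follows. Section~\ref{sec:model} defines the problem and states the main theorem. Section~\ref{sec:filter} constructs the robust filter, and Section~\ref{sec:analysis} proves that no strategy does asymptotically better. Section~\ref{sec:compare} compares the limit with the coherent-state filter. Section~\ref{sec:eff} expresses it as an effective quantum efficiency. Section~\ref{sec:other} treats the uncertain model of Ref.~\cite{RBPH} and power-law spectra. Section~\ref{sec:avg} treats a time-averaged cost, for which Heisenberg scaling can survive. Section~\ref{sec:concl} concludes.

\section{Estimation Using General Strategies}\label{sec:model}

\subsection{System Model (Exact)}

The nominal phase on a time interval $[0,T]$ is
\begin{equation}\label{eq:wiener}
d\phi=\sqrt\kappa\,dW,\qquad \phi(0)=0,
\end{equation}
where $W$ is a standard Wiener process.

A \emph{strategy} starts from a unit vector describing the light and any ancillas, and has finitely many stages. At stage $j$, some light crosses the sample. Let $N_j(f)=\sum_i f(t_i)$, where the sum runs over the crossing times of its photons. The operators $N_j(f)$ are multiplication operators in the photon-counting representation of that stage. The stage applies $\exp[iN_j(\phi)]$, followed by an arbitrary isometry that does not depend on $\phi$. Several stages may occur at the same instant.

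A final measurement gives a record $\omega$, with values in a standard Borel space and with law $P_\phi$. The estimate $\hat\phi(t)$ is a measurable function of $(t,\omega)$. We require it to be a \emph{real-time} estimate: its law given $\phi$ depends only on the restriction of $\phi$ to $[0,t]$. Mixed states, intermediate measurements and feedback are included by the usual dilations. Continuous feedback is understood as a limit of short time steps. A strategy with one stage is called a \emph{fixed beam}; its measurement may still be adaptive.

If $\Psi_j$ is the state entering stage $j$, we write
\begin{equation}
n_\phi(f)=\sum_j\langle\Psi_j|N_j(f)|\Psi_j\rangle .
\end{equation}
Let $P$ be the nominal joint law of $(\phi,\omega)$, and let $\av{\cdot}$ denote expectation under $P$. The strategy has \emph{flux at most} $\N$ if $\av{n_\phi(1)}\le\N T$. A photon is thus counted every time it crosses the sample.

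\subsection{Uncertain Model}

The error $e(t)=\phi(t)-\hat\phi(t)$ is taken modulo $2\pi$, in $(-\pi,\pi]$. For a tolerance $\delta\in(0,\pi]$, the cost of an error $x$ is
\begin{equation}
\ell(x)=\min\left\{|e^{ix}-1|,\,|e^{i\delta}-1|\right\}^2 .
\end{equation}
For $\delta=\pi$ this is the usual periodic squared error $2(1-\cos x)$. We have $\ell(x)\le\min\{x^2,\delta^2\}$, and $\sqrt\ell$ is subadditive.

Let $R(Q\|P)$ denote relative entropy, and let $D\ge0$ be the level of uncertainty. The \emph{guaranteed cost} of a strategy is
\begin{equation}\label{eq:cost}
\sup_{0\le t\le T}\ \sup_{Q:\,R(Q\|P)\le D}\av{\ell(e(t))}_Q .
\end{equation}
The admissible laws $Q$ include, for example, those produced by an unmodelled drift of the phase or a bias in a photocurrent, when these have small enough energy. As in Ref.~\cite{RBPH}, the bound must hold at each time. The inner supremum depends only on the nominal law $P_t$ of $e(t)$. Indeed, any law of $e(t)$ with a density relative to $P_t$ lifts to a joint law with the same relative entropy.

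We use two elementary facts. First, the variational formula for relative entropy \cite{DE} gives, for $\theta>0$,
\begin{equation}\label{eq:DV}
\av{\ell}_Q\le\frac{R(Q\|P)+\ln\av{\exp(\theta\ell)}}{\theta}.
\end{equation}
Second, if the guaranteed cost is at most $J>0$, then any law $Q$ of the error satisfies
\begin{equation}\label{eq:mix}
\av{\ell}_Q>J\quad\Longrightarrow\quad R(Q\|P_t)\ge\frac DJ\av{\ell}_Q .
\end{equation}
To see this, note that $R:=R(Q\|P_t)$ must exceed $D$. If $R$ is finite, the mixture $(D/R)Q+(1-D/R)P_t$ is admissible by convexity. Hence $(D/R)\av{\ell}_Q\le J$.

\subsection{Optimal Guaranteed Cost}

Take the infimum of (\ref{eq:cost}) over all strategies of flux at most $\N$, and let $J_*$ be its upper limit as $T\to\infty$. Define
\begin{equation}
S=\delta+\sin\delta,\qquad J_0=D\sqrt{\frac{\kappa S}{\pi\N}},\qquad J_H=\left(\frac\kappa\N\right)^{2/3}.
\end{equation}

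\begin{theorem}\label{thm:main}
For the model (\ref{eq:wiener}), the following hold.

(i) There are absolute constants $c,C>0$ such that, for all values of the parameters,
\begin{equation}
c\min\{\delta^2,J_0+J_H\}\le J_*\le C\min\{\delta^2,J_0+J_H\}.
\end{equation}

(ii) Along any sequence of parameters for which $J_H/J_0\to0$ and $J_0/\delta^2\to0$,
\begin{equation}\label{eq:main}
J_*=[1+o(1)]\,J_0 .
\end{equation}
In particular, (\ref{eq:main}) holds as $\N\to\infty$ with $\kappa$, $\delta$ and $D>0$ fixed.
\end{theorem}

The two conditions in (ii) say that the cost of uncertainty dominates the Heisenberg error, and that the resulting error is still well inside the tolerance.

\section{Robust Filter}\label{sec:filter}

In this section, we construct the strategy that attains (\ref{eq:main}). First, we build a phase detector with a prescribed response and compute the flux it needs.

\subsection{Phase Detector}

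For a real, $2\pi$-periodic Lipschitz function $u$, define the seminorm
\begin{equation}\label{eq:seminorm}
\|u\|_x^2=\frac1\pi\int_{-\pi}^{\pi}\frac{[u(x+y)-u(x)]^2}{4\sin^2(y/2)}\,dy .
\end{equation}

\begin{lemma}\label{lem:detector}
Let $g$ be a real odd trigonometric polynomial, and let $\tau>0$. There is a measurement, made with coherent light and finitely many passes at one instant, with the following property. When the current error is $x$, its outcome is normal with mean $2\sqrt\tau\,g(x)$ and variance one, and the mean number of photon crossings is $\tau\|g\|_x^2$.
\end{lemma}

\begin{proof}
Write $g(x)={\rm Im}\,A(z)$, where $z=e^{ix}$ and $A(z)=\sum_{k=1}^Ka_kz^k$. Start with one mode in vacuum. For $j=K,K-1,\dots,1$, displace it by $\sqrt\tau a_j$, pass it through the sample, and rotate its phase by $-\hat\phi$. The final state is coherent with amplitude $\sqrt\tau A(z)$, and homodyne detection gives the stated outcome.

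The amplitude entering the pass labelled $j$ is $\sqrt\tau\sum_{k\ge j}a_kz^{k-j}$. These sums are the coefficients of the polynomial $q(\zeta)=[A(\zeta)-A(z)]/(\zeta-z)$. The mean number of crossings is therefore $\tau$ times the average of $|q|^2$ over the unit circle. With $B=A(\zeta)-A(z)$ and $|\zeta|=1$, we have
\begin{equation}
|q|^2=\frac{2({\rm Im}\,B)^2+{\rm Re}(B^2)}{|\zeta-z|^2}
=\frac{2({\rm Im}\,B)^2}{|\zeta-z|^2}-{\rm Re}\left[z\zeta q(\zeta)^2\right].
\end{equation}
The first term has average $\|g\|_x^2$, and the second has average zero.
\end{proof}

\subsection{Guaranteed-Cost Loop}

Let $V$ be a real even trigonometric polynomial, and take $g=\sqrt\kappa\,V'/2$. Apply the detector at intervals $\tau$. Each time, add $\sqrt{\kappa\tau}$ times its outcome to $\hat\phi$. The error then follows the Euler scheme for
\begin{equation}\label{eq:loop}
de=-\kappa V'(e)\,dt+\sqrt{2\kappa}\,d\widetilde W ,
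\end{equation}
where $\widetilde W$ is a standard Wiener process. The stationary density of (\ref{eq:loop}) is proportional to $\exp(-V)$. Since $\phi(0)$ is known, we can choose $\hat\phi(0)$ at random so that $e(0)$ has this density.

For fixed $T$, the Euler scheme converges in mean square as $\tau\to0$, uniformly on $[0,T]$. In this limit, the error is stationary and the flux is
\begin{equation}\label{eq:flux}
\N_V=\frac\kappa4\av{\|V'\|_e^2}.
\end{equation}
The same conclusions hold, to any desired accuracy, when $V'$ is only Lipschitz. Indeed, the Fej\'er means of $V'$ converge uniformly and have no larger Lipschitz constant, so the density and (\ref{eq:flux}) converge by dominated convergence.

We now choose $V=V_0+V_1$, where $V_1$ controls the tails and $V_0$ makes the typical error small. Fix $\theta>0$ and $0<w\le\min\{\delta,1\}$, and put $\gamma=(w/\delta)^{1/4}$. Let $\chi$ equal one on $[0,\delta]$, fall linearly to zero at $(1+\gamma)\delta$, and vanish thereafter. For $|x|\le\pi$, set
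\begin{equation}\label{eq:V}
V_1'(x)=2\theta\,\chi(|x|)\sin x,\qquad
V_0'(x)=\frac{{\rm sgn}\,x}{w^2}\min\{w,\,|x|,\,\pi-|x|\},
\end{equation}
with $V_0(0)=V_1(0)=0$.

\begin{proposition}\label{prop:upper}
Suppose that
\begin{equation}\label{eq:fluxbound}
\sqrt\N>\theta\sqrt{\frac{\kappa S}\pi}\left[1+31\left(\frac w\delta\right)^{1/4}\right]+\sqrt{\frac{\pi\kappa}{2w^3}} .
\end{equation}
Then, for every $T$, there is a strategy of flux at most $\N$ such that, for all $t\in[0,T]$,
\begin{equation}\label{eq:mgf}
\av{e(t)^2}\le6w^2,\qquad \ln\av{\exp[\theta\ell(e(t))]}\le6\theta w^2 .
\end{equation}
Its guaranteed cost is at most $D/\theta+6w^2$.
\end{proposition}

\begin{proof}
From (\ref{eq:V}),
\begin{equation}
\theta\ell(x)\le V_1(x)\le\theta x^2,\qquad |x|/w-1\le V_0(x)\le|x|/w .
\end{equation}
Let $\av{\cdot}_0$ refer to the density proportional to $\exp(-V_0)$. Then
\begin{equation}
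\av{x^2}_0\le\frac{2\exp(1)}{1-\exp(-\pi)}\,w^2<6w^2 .
\end{equation}
Multiplying this density by $\exp(-V_1)$, which is nonincreasing in $|x|$, cannot increase the second moment. Also, in the stationary state,
\begin{equation}
\av{\exp(\theta\ell)}\le\av{\exp V_1}=\frac1{\av{\exp(-V_1)}_0}\le\exp\av{V_1}_0<\exp(6\theta w^2),
\end{equation}
by Jensen's inequality. Appendix~\ref{app:flux} shows that $\sqrt{\N_V}$ is at most the right-hand side of (\ref{eq:fluxbound}). The strict inequalities leave room for the Fej\'er and Euler approximations. The last claim follows from (\ref{eq:DV}).
\end{proof}

\section{Error Analysis}\label{sec:analysis}

In this section, we prove lower bounds on the guaranteed cost of an arbitrary strategy.

\subsection{Photon-Number Sum Rule}

\begin{theorem}\label{thm:sumrule}
Fix a strategy, a phase path $\phi$ and a bounded measurable function $h\ge0$ on $[0,T]$. For $|y|<\pi$, define the perturbation
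\begin{equation}\label{eq:mobius}
x_y(t)=2\arctan\left[h(t)\tan(y/2)\right].
\end{equation}
Then
\begin{equation}\label{eq:sumrule}
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{R(P_\phi\|P_{\phi+x_y})}{4\sin^2(y/2)}\,dy\le n_\phi(h).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sumrule}. For $h=1$, the perturbation is the constant shift $y$. Homodyne detection of the phase quadrature of a coherent pulse with mean photon number $n$ gives $R=2n\sin^2y$, for which (\ref{eq:sumrule}) is an equality. Hence a strategy with the same mean photon number can distinguish some shifts better than this only by distinguishing others less well.

\subsection{Lower Bound on the Guaranteed Cost}

\begin{proposition}\label{prop:lower}
If $J>J_*$, then
\begin{equation}\label{eq:lower1}
\N\ge\frac{\kappa D^2}{\pi J^2}\left(S-10\,\delta^{1/2}J^{1/4}\right).
\end{equation}
If also $2\sqrt J\le\sin(\delta/2)$, then
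\begin{equation}\label{eq:lower2}
\N\ge\frac{\kappa\sqrt{1-4J}}{256\pi J^{3/2}} .
\end{equation}
\end{proposition}

\begin{proof}
For all large $T$, there is a strategy with flux at most $\N$ and guaranteed cost at most $J$. We test it against models in which the phase moves away while the record behaves as if it had not.

\emph{Step 1: choice of the perturbation.}
Fix $b,\epsilon>0$ and put $L=b^{-1}\ln(1+1/\epsilon)$. For $t_1\in[L,T]$, let
\begin{equation}
h(t)=(1+\epsilon)\exp[b(t-t_1)]-\epsilon\quad\text{for }t_1-L\le t\le t_1,
\end{equation}
and let $h=0$ elsewhere. This function rises from $0$ to $1$, with $\dot h=b(h+\epsilon)$ and $h\le\exp[b(t-t_1)]$. For each $t$, its integral over $t_1$ is at most $1/b$. We can therefore fix $t_1$ so that $\av{n_\phi(h)}\le\N T/[b(T-L)]$. Writing $R_y=\av{R(P_\phi\|P_{\phi+x_y})}$ and averaging (\ref{eq:sumrule}) over $\phi$, we get
\begin{equation}\label{eq:avgsum}
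\frac1{2\pi}\int_{-\pi}^{\pi}\frac{R_y\,dy}{4\sin^2(y/2)}\le\frac{\N T}{b(T-L)} .
\end{equation}

\emph{Step 2: relative entropy of a shifted error.}
Take $y>0$; negative $y$ is treated symmetrically. Choose a level $0<\xi\le\min\{y,\delta\}$, and let $t$ be the time at which $x_y$ reaches $\xi$. Before that time, wherever $h>0$,
\begin{equation}
0\le\dot x_y=\frac{\dot h}h\sin x_y\le b\sin x_y+2b\epsilon\tan(y/2).
\end{equation}
By the Cameron-Martin formula, the law of $\phi+x_y$ on $[0,t]$ has relative entropy
\begin{equation}\label{eq:action}
\frac1{2\kappa}\int_0^t\dot x_y^2\,dt'\le\frac{b\,\ell(\xi)}{4\kappa}+\frac{\pi b\epsilon}\kappa\tan(y/2)
\end{equation}
with respect to that of $\phi$. Here we changed variable from $t'$ to $x_y$ and used $1-\cos\xi=\ell(\xi)/2$.

Now draw $\phi$ and $\hat\phi(t)$ from the nominal law, and then replace $\phi$ by $\phi+x_y$ on $[0,t]$. By the real-time condition, the nominal law of $\hat\phi(t)$ given the new path on $[0,t]$ is its law under $P_{\phi+x_y}$. The chain rule and data processing therefore bound the relative entropy of the new pair by (\ref{eq:action}) plus $R_y$. The new error is $e(t)+\xi$. Its law $Q$ thus satisfies
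\begin{equation}\label{eq:chain}
R(Q\|P_t)-\frac{b\,\ell(\xi)}{4\kappa}\le R_y+\frac{\pi b\epsilon}\kappa\tan(y/2).
\end{equation}

Suppose that a function $k(y)\ge0$, independent of $T$ and $\epsilon$, bounds the left-hand side of (\ref{eq:chain}) from below wherever $k(y)>0$, for both signs of the shift. Insert this bound, together with $R_y\ge0$, into (\ref{eq:avgsum}). Letting $T\to\infty$ and then $\epsilon\to0$, monotone convergence gives
\begin{equation}\label{eq:master}
\N\ge\frac b\pi\int_0^\pi\frac{k(y)\,dy}{4\sin^2(y/2)} .
\end{equation}

\emph{Step 3: proof of (\ref{eq:lower1}).}
We may assume that $D>0$. Take $\xi=\min\{y,\delta\}$ and $b=2\kappa D/J$, and write $r=\sqrt{\ell(y)}$. Suppose that $r>4\sqrt J$. The nominal cost is at most $J$, so Minkowski's inequality gives $\av{\ell}_Q\ge(r-\sqrt J)^2>J$. By (\ref{eq:mix}), the left-hand side of (\ref{eq:chain}) is then at least $(D/J)[(r-\sqrt J)^2-r^2/2]$. We may therefore take
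\begin{equation}\label{eq:k}
k(y)=\frac D{2J}\left(r^2-4r\sqrt J\right)_+ .
\end{equation}
Splitting the integrals at $\delta$, we find
\begin{align}
\int_0^\pi\frac{r^2\,dy}{4\sin^2(y/2)}&=\delta+2\sin^2\frac\delta2\cot\frac\delta2=S,\label{eq:S}\\
\int_0^\pi\frac{r^{3/2}\,dy}{4\sin^2(y/2)}&\le\left(\sqrt{2\pi}+\frac{\pi^2}4\right)\sqrt\delta\le5\sqrt\delta ,
\end{align}
where the second line uses $2\sin(y/2)\ge2y/\pi$. Since $\min\{r^2,4r\sqrt J\}\le2r^{3/2}J^{1/4}$, it follows that
\begin{equation}\label{eq:integral}
\int_0^\pi\frac{(r^2-4r\sqrt J)_+}{4\sin^2(y/2)}\,dy\ge S-10\,\delta^{1/2}J^{1/4}.
\end{equation}
Substitution in (\ref{eq:master}) yields (\ref{eq:lower1}).

\emph{Step 4: proof of (\ref{eq:lower2}).}
Choose $\xi\le\delta$ with $\sin(\xi/2)=2\sqrt J$, so that $\ell(\xi)=16J$, and take $b=\kappa/(16J)$. Let $y\ge\xi$. By Markov's inequality, the event $\{\ell\ge4J\}$ has probability at most $1/4$ under $P_t$ and at least $3/4$ under $Q$. Pinsker's inequality gives $R(Q\|P_t)\ge1/2$. We may thus take $k(y)=1/4$ for $y\ge\xi$, and zero otherwise. Then (\ref{eq:master}) reads $\N\ge b\cot(\xi/2)/(8\pi)$, which is (\ref{eq:lower2}).
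\end{proof}

The form of the perturbation explains why the bound is sharp. As $\epsilon\to0$, the paths (\ref{eq:mobius}) obey $\dot x=b\sin x$. Inside the tolerance, this is the time reverse of the drift $-\kappa V_1'$ with $\theta=D/J$. These are the paths along which the loop is most likely to make a large error.

\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bound in (i), we may assume that $J_*<\delta^2/20^4$. Letting $J$ decrease to $J_*$, Eq.~(\ref{eq:lower1}) gives $J_*\ge J_0/\sqrt2$, and (\ref{eq:lower2}) gives $J_*\ge cJ_H$.

For the upper bound in (i), note that $J_*\le\delta^2$ always. Put $w=(2\pi\kappa/\N)^{1/3}$. If $w>\min\{\delta,1\}$, then $\delta^2<\pi^2w^2=O(J_H)$, and we are done. Otherwise we use Proposition~\ref{prop:upper}. For any admissible $w$ with $2\N w^3>\pi\kappa$, letting $\theta$ approach its largest allowed value gives
\begin{equation}\label{eq:upper}
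J_*\le J_0\,\frac{1+31(w/\delta)^{1/4}}{1-\sqrt{\pi\kappa/(2\N w^3)}}+6w^2 .
\end{equation}
For our choice of $w$, this is at most $64J_0+6w^2$.

For (ii), take $w=(J_0J_H)^{1/4}$. Then $w^2/J_0$, $w/\delta$ and $\kappa/(\N w^3)$ all tend to zero, so (\ref{eq:upper}) gives $J_*\le[1+o(1)]J_0$. In particular, $J_*/\delta^2\to0$. Since $S\ge\delta$, Eq.~(\ref{eq:lower1}) then gives $J_*\ge[1-o(1)]J_0$. \qed

\section{Comparison with the Coherent-State Filter}\label{sec:compare}

Let $\delta=\pi$, so that $J_0=D\sqrt{\kappa/\N}$. Take $V=\theta\ell$ with $\theta=\sqrt{\N/\kappa}$. Then $g=\sqrt\N\sin x$, and the detector uses one pass of a coherent beam of flux $\N$. The feedback rotation can be applied to the local oscillator. The loop (\ref{eq:loop}) is now standard adaptive homodyne detection with the Kalman gain $2\sqrt{\kappa\N}$ \cite{BW,RBPH}. We call it the \emph{coherent-state filter}.

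\begin{theorem}\label{thm:coherent}
Let $\delta=\pi$.

(a) For $\N\ge\kappa$ and $D>0$, the guaranteed cost of the coherent-state filter is at most
\begin{equation}
J_0\left(1+\frac1D\right)\left(1+\frac{\ln(2\sqrt{1+D})}D\right).
\end{equation}
It is therefore asymptotically optimal among all strategies when $D\to\infty$ and $J_0\to0$.

(b) For fixed $D>0$ and $\N/\kappa\to\infty$, a fixed beam attains guaranteed cost $[1+o(1)]J_0$.
\end{theorem}

\begin{proof}
(a) The error density is proportional to $\exp(-\theta\ell)$, and $4x^2/\pi^2\le\ell(x)\le x^2$. Comparison with Gaussian integrals gives, for $\theta\ge1$ and $0<\nu<1$,
\begin{equation}\label{eq:vonmises}
\av{\exp(\nu\theta\ell)}<\frac2{\sqrt{1-\nu}} .
\end{equation}
Apply (\ref{eq:DV}) with $\nu\theta$ in place of $\theta$, where $\nu=D/(1+D)$. Optimality follows from Theorem~\ref{thm:main}(ii).

(b) Fix $\epsilon\in(0,1)$ and $M\ge2$. Run the coherent-state filter with flux $(1-\epsilon)\N$, so that now $\theta=\sqrt{(1-\epsilon)\N/\kappa}$, and call its estimate $\hat\phi_1$. Spend the remaining flux on the pulses of Lemma~\ref{lem:pulse}(ii), with $\beta=0$ and $w^3=2\kappa/(\epsilon\N)$, sent at intervals $w^2/\kappa$. The latest pulse outcome $\hat\phi_2$ has nominal cost $O(w^2)=o(1/\theta)$, uniformly in time. Output $\hat\phi_2$ if $\theta\ell(\hat\phi_1-\hat\phi_2)\le M^2$, and $\hat\phi_1$ otherwise.

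Let $X_1$, $X_2$ and $X$ be the values of $\sqrt{\theta\ell}$ for the errors of $\hat\phi_1$, $\hat\phi_2$ and the output. Then $X_2\to0$ in probability. We always have $X\le X_1+M$, so $\exp[(1-\epsilon)X^2]$ is uniformly integrable, by (\ref{eq:vonmises}) with $\nu=1-\epsilon/2$. When $X_2\le1$, we have $X=X_2$ if $X_1\le M-1$, and $X\le X_1$ otherwise. Hence
\begin{equation}
\limsup_{\N/\kappa\to\infty}\ \sup_t\av{\exp[(1-\epsilon)X^2]}\le1+\sqrt{8/\epsilon}\,\exp[-\epsilon(M-1)^2/2].
\end{equation}
Now apply (\ref{eq:DV}), let $M\to\infty$, and then let $\epsilon\to0$.
\end{proof}

The optimality in part (a) also holds if every pass has a fixed transmissivity $\eta$. Loss commutes with the phase shift, so it can be placed in the isometry before the pass. Both the lower bound and the cost of the coherent-state filter then change only by the substitution $\N\to\eta\N$.

\section{Effective Quantum Efficiency}\label{sec:eff}

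We now state the limit in terms of the nominal model alone. Fix $C>1$. We say that a strategy has \emph{width $\sigma$ out to $\delta$} if
\begin{equation}\label{eq:tails}
P(|e(t)|\ge x)\le C\exp\left(-\frac{1-\cos x}{\sigma^2}\right)\quad\text{for all }t\text{ and all }0\le x\le\delta .
\end{equation}
For small $x$, this is a Gaussian tail bound with variance $\sigma^2$. Let $\N_{\min}$ be the infimum of the fluxes with which (\ref{eq:tails}) can be achieved for every $T$.

\begin{theorem}\label{thm:tails}
For the model (\ref{eq:wiener}), as $\sigma/\delta\to0$,
\begin{equation}
\N_{\min}=[1+o(1)]\,\frac{\kappa(\delta+\sin\delta)}{4\pi\sigma^4}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta=1/(2\sigma^2)$. For the upper bound, use Proposition~\ref{prop:upper} with $w=\sigma\sqrt{(\ln C)/3}$. Markov's inequality and (\ref{eq:mgf}) give (\ref{eq:tails}). The last term in (\ref{eq:fluxbound}) is $O(\sqrt{\sigma/\delta})$ times the first. A flux of $[1+o(1)]\kappa\theta^2S/\pi$ is therefore enough.

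For the lower bound, fix $\nu\in(0,1)$ and $D>0$. Integration of (\ref{eq:tails}) gives $\ln\av{\exp(\nu\theta\ell)}\le c_\nu:=\ln[1+C\nu/(1-\nu)]$. By (\ref{eq:DV}), the guaranteed cost is at most $(D+c_\nu)/(\nu\theta)$, which is $o(\delta^2)$. Equation (\ref{eq:lower1}) now gives
\begin{equation}
\N\ge[1-o(1)]\left(\frac{\nu D}{D+c_\nu}\right)^2\frac{\kappa\theta^2S}\pi .
\end{equation}
Let $D\to\infty$, and then let $\nu\to1$.
\end{proof}

Reference~\cite{RBPH} rates a filter by the detector efficiency with which the Kalman filter would have the same variance. For a Wiener phase, this is $\eta_{\rm eff}=\kappa/(4\N\sigma^4)$. We apply this definition to the width in (\ref{eq:tails}), allowing values above one. By Theorem~\ref{thm:tails}, the largest possible effective quantum efficiency is
\begin{equation}\label{eq:eta}
\eta_{\rm eff}=[1+o(1)]\,\frac\pi{\delta+\sin\delta}.
\end{equation}
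The limiting value is about $15.7$ for $\delta=0.1$, about $1.22$ for $\delta=\pi/2$, and exactly $1$ for $\delta=\pi$.

Heisenberg scaling appears when the tolerance shrinks with the width. If $\delta=k\sigma$, with $k\to\infty$ and $\delta\to0$, then the width and the least flux are related by
\begin{equation}\label{eq:ksigma}
\sigma^2=[1+o(1)]\left(\frac{k\kappa}{2\pi\N_{\min}}\right)^{2/3}.
\end{equation}
This is the stochastic Heisenberg limit for error bars that remain valid out to $k$ standard deviations.

\section{Other Phase Models}\label{sec:other}

\subsection{Uncertain Ornstein-Uhlenbeck Process}

The uncertain model of Ref.~\cite{RBPH}, with the uncertainty allowed to vary in time, is
\begin{equation}\label{eq:OU}
d\phi=-\lambda[1+\mu\Delta(t)]\phi\,dt+\sqrt\kappa\,dW,\qquad\phi(0)=0 .
\end{equation}
Here $\lambda>0$, $0\le\mu<1$, and $\Delta$ is an unknown deterministic function with $|\Delta|\le1$. We impose the flux constraint for every $\Delta$. In (\ref{eq:cost}), we take a further supremum over $\Delta$, with $P$ the joint law for that $\Delta$.

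\begin{theorem}\label{thm:OU}
For the model (\ref{eq:OU}), with $\kappa,\lambda,\mu,\delta$ and $D>0$ fixed, $J_*=[1+o(1)]J_0$ as $\N\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Use the loop of Section~\ref{sec:filter}, with $w=(J_0J_H)^{1/4}$ and $\theta$ of order $\sqrt\N$. Divide time into blocks of a fixed length $T_0$. At the start of each block, reset $\hat\phi$ by the measurement of Lemma~\ref{lem:pulse}(i), with $U=V$ and $\rho=0$. This gives the error the stationary density of the loop, whatever the phase. Each reset needs $O(\max|V''|)=O(\theta/\gamma+w^{-2})=o(\N)$ photons.

Consider a reference law in which the drift $u=-\lambda(1+\mu\Delta)\phi$ is switched off during one block. Under this law, (\ref{eq:mgf}) holds throughout the block. Let $Z$ be the Girsanov density of the true law up to the end of the block. For $q\ge2$, the Cauchy-Schwarz inequality and the supermartingale property of stochastic exponentials give
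\begin{equation}
\av{Z^q}_{\rm ref}^2\le\av{\exp\left[\frac{2q^2-q}\kappa\int_{\rm block}u^2dt\right]}_{\rm ref}.
\end{equation}
Under the reference law, $\phi$ is centred Gaussian with variance at most $\kappa/[2\lambda(1-\mu)]+\kappa T_0$. By Jensen's inequality in time, the right-hand side therefore tends to one as $T_0\to0$. The convergence is uniform in $\Delta$, the block and $\N$. Given $q$ and $\epsilon\in(0,1)$, choose $T_0$ so that $\av{Z^q}_{\rm ref}^{1/q}\le1+\epsilon$.

With $p=q/(q-1)$, H\"older's inequality gives, under the true law,
\begin{equation}
\ln\av{\exp(\theta\ell/p)}\le6\theta w^2/p+\epsilon,\qquad\av{|e|}\le2\sqrt6\,w .
\end{equation}
The first bound gives guaranteed cost at most $p(D+\epsilon)/\theta+6w^2$. The second, with the pointwise bound (\ref{eq:pointwise}), gives flux at most $[1+o(1)]\kappa\theta^2S/\pi$. Take $\theta=(1-\epsilon)\sqrt{\pi\N/(\kappa S)}$. Let $\N\to\infty$, and then let $q\to\infty$ and $\epsilon\to0$.

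\emph{Lower bound.}
Take $\Delta=0$ and repeat Steps 1 to 3 of Proposition~\ref{prop:lower}. The Cameron-Martin term becomes $(2\kappa)^{-1}\int(\dot x_y+\lambda x_y)^2dt'$. Since $|x_y|\le2h|\tan(y/2)|$, it exceeds the left-hand side of (\ref{eq:action}) by at most
\begin{equation}
\frac{\lambda\pi^2}{2\kappa}+\frac{\lambda^2\tan^2(y/2)}{\kappa b}.
\end{equation}
Subtract this from (\ref{eq:k}) and take the positive part. By the upper bound, we may take $J>J_*$ with $J\to0$. For each $y$, the new function still satisfies $2Jk(y)/D\to r^2$. Fatou's lemma, (\ref{eq:master}) and (\ref{eq:S}) give $\liminf\N J^2\ge\kappa D^2S/\pi$.
\end{proof}

\subsection{Power-Law Spectra}

Let the phase be stationary and Gaussian, with spectrum $\kappa^{p-1}/(|\Omega|^p+\Gamma^p)$, where $p>1$ and $\Gamma>0$. For an exact model, the Heisenberg and SQL scalings are $\N^{-2(p-1)/(p+1)}$ and $\N^{-(p-1)/p}$, respectively \cite{BHW,BTHW}.

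\begin{proposition}
For this model, with $p,\kappa,\Gamma,\delta$ and $D>0$ fixed, there is $c>0$ such that $J_*\ge c\,\N^{-(p-1)/p}$ for all large $\N$.
\end{proposition}

\begin{proof}
Let $J>J_*$. We may assume that $J<\ell(\delta/4)/16$. Let $H$ be smooth and supported in $[-1,1]$, with $0\le H\le H(0)=1$. Put $\tau=\N^{-1/p}$ and $h(t)=H[(t-t_1)/\tau]$. For large $T$, averaging gives a time $t_1$ with $\av{n_\phi(h)}\le3\N\tau$. By the sum rule, some $y\in[\delta/4,\delta/2]$ has $R_y=O(\N\tau)$.

The path $x_y$ is a smooth bump of duration $2\tau$, so its squared Cameron-Martin norm is $O(\tau^{1-p})$. As in Step 2 above, the law of $e(t_1)+y$ therefore has relative entropy $O(\N^{(p-1)/p})$. Its cost is at least $9\ell(\delta/4)/16>J$. Equation (\ref{eq:mix}) completes the proof.
\end{proof}

\section{Time-Averaged Cost}\label{sec:avg}

A different guarantee bounds only the time average of the error, while allowing a persistent perturbation with relative-entropy rate $\bar D$. For the model (\ref{eq:wiener}), replace (\ref{eq:cost}) by
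\begin{equation}
\sup_{Q:\,R(Q\|P)\le\bar DT}\ \frac1T\int_0^T\av{\ell(e(t))}_Qdt .
\end{equation}
Let $\bar J_*$ be the corresponding optimal cost, and put $\bar J_0=\bar DS/(\pi\N)$.

\begin{theorem}\label{thm:avg}
If $J_H/\bar J_0\to0$ and $\bar J_0/\delta^2\to0$, then
\begin{equation}
\bar J_*=[1+o(1)]\,\frac{\bar D(\delta+\sin\delta)}{\pi\N},
\end{equation}
and a fixed beam attains this value.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Fix $\epsilon\in(0,1)$, and set
\begin{equation}
w^3=\frac{2\kappa}{\epsilon\N},\qquad\tau=\frac{w^2}\kappa,\qquad\theta=\frac{(1-\epsilon)\pi\N}{(1+\epsilon)S},\qquad\beta=(1+\epsilon)\theta\tau .
\end{equation}
Send the pulse of Lemma~\ref{lem:pulse}(ii) at times $\tau,2\tau,\dots$. Use the latest outcome as the estimate, and zero before the first pulse. The flux is at most $(\beta S/\pi+2/w)/\tau=\N$.

The pulse errors $\xi_j$ are independent of each other and of $\phi$. With $\xi_0=0$, we have on the $j$th interval
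\begin{equation}
\ell(e(t))\le(1+\epsilon)\ell(\xi_j)+(1+1/\epsilon)[\phi(t)-\phi(j\tau)]^2 .
\end{equation}
Put $a=2(1+1/\epsilon)\theta\kappa\tau^2$. For fixed $\epsilon$ this is $O(w/\delta)$, so eventually $a\le1/2$. By Jensen's inequality in time, the last term contributes a factor of at most $(1-a)^{-1/2}\le\exp a$ per interval to $\av{\exp(\theta\int\ell\,dt)}$. The first term contributes at most $\exp(2\beta w^2)$. Applying (\ref{eq:DV}) to $\int\ell\,dt$ and letting $T\to\infty$, we get
\begin{equation}\label{eq:avgupper}
\bar J_*\le\frac{\bar D}\theta+\frac{2\beta w^2+a}{\theta\tau}=\frac{1+\epsilon}{1-\epsilon}\bar J_0+O_\epsilon(J_H).
\end{equation}

\emph{Lower bound.}
Let $J>\bar J_*$ and take $h(t)=\min\{1,\kappa t\}$. Let $Q$ be the law of $(\phi+x_y,\omega)$ when $(\phi,\omega)$ has law $P$. Its relative entropy is $R_y$ plus a Cameron-Martin term that stays bounded as $T\to\infty$. Its time-averaged cost is at least $(r-\sqrt J)^2-o(1)$ when $r=\sqrt{\ell(y)}>4\sqrt J$. The mixture argument for (\ref{eq:mix}) then gives
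\begin{equation}
\liminf_{T\to\infty}\frac{R_y}T\ge\frac{\bar D}J\left(r^2-4r\sqrt J\right)_+ .
\end{equation}
The sum rule, Fatou's lemma and (\ref{eq:integral}) yield $\N\ge\bar D(S-10\,\delta^{1/2}J^{1/4})/(\pi J)$. Since $\bar J_*/\delta^2\to0$ by the upper bound, the result follows.
\end{proof}

The derivation of (\ref{eq:avgupper}) needs only $J_H/\delta^2\to0$. For fixed $\bar D$ and $\delta$, it therefore gives $\bar J_*=O(\N^{-2/3})$. Heisenberg scaling thus survives a fixed rate of uncertainty on average, although it cannot be guaranteed at every instant.

\section{Conclusion}\label{sec:concl}

We have determined the high-flux quantum limit to the guaranteed cost of tracking a diffusing phase under relative-entropy uncertainty, including its constant. A sum rule bounds every strategy, and a first-order loop with a shaped phase detector meets the bound. The possible gain over a coherent beam is set by the range of errors that the guarantee covers, through the factor $\pi/(\delta+\sin\delta)$. When that range is the whole circle and $1\ll D\ll\sqrt{\N/\kappa}$, the coherent-state filter is already asymptotically optimal.

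Some questions remain. For $\delta<\pi$, our optimal loop assumes lossless, instantaneous multiple passes, and we do not know whether a fixed beam attains the same constant. For $D$ of order $(\kappa/\N)^{1/6}\delta^{-1/2}$ or less, we have found only the order of the optimal cost. This range includes the ordinary mean-square error, for which the sharp Heisenberg constant is not determined here.

\appendix

\section{Proof of the Sum Rule}\label{app:sumrule}

We use the Poisson-Jensen inequality \cite{Garnett}. If $f$ is bounded and holomorphic in the upper half-plane, and continuous up to the real axis, then
\begin{equation}\label{eq:PJ}
\ln|f(iv)|\le\frac v\pi\int_{-\infty}^\infty\frac{\ln|f(s)|}{s^2+v^2}\,ds,\qquad v>0 .
\end{equation}
The same inequality holds for the norm of a function $F$ with values in a Hilbert space. To see this, apply (\ref{eq:PJ}) to $f(s)=\langle F(iv)|F(s)\rangle/\|F(iv)\|$.

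We may assume that $n_\phi(h)$ is finite. We may also assume that the measurement has finitely many outcomes $o$, with effects $M_o$. The general case then follows by monotone convergence, since relative entropy is the increasing limit of its values on a refining sequence of finite partitions that generates the Borel sets.

\emph{Continuation to complex phases.}
For ${\rm Im}\,s\ge0$, put
\begin{equation}
z_s(t)=\frac{1+ish(t)/2}{1-ish(t)/2}.
\end{equation}
Since $h\ge0$, we have $|z_s|\le1$. For real $s=2\tan(y/2)$, we have $z_s=\exp(ix_y)$.

Let $G_j(s)$ be multiplication by $\prod_i\exp[i\phi(t_i)]z_s(t_i)$ at stage $j$, with the product taken over the photons. This operator is a contraction. It is holomorphic for ${\rm Im}\,s>0$ and strongly continuous up to the real axis. Run the strategy with $G_j(s)$ in place of $\exp[iN_j(\phi)]$. Let $\Psi_j(s)$ be the vector entering stage $j$, and let $\Psi(s)$ be the final vector. Put $p_o(s)=\|M_o^{1/2}\Psi(s)\|^2$. For real $s$, these are the outcome probabilities under $\phi+x_y$.

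Apply (\ref{eq:PJ}) to $M_o^{1/2}\Psi(s)$, multiply by $p_o(0)$, and sum over the outcomes with $p_o(0)>0$. For small $v>0$, this gives
\begin{equation}\label{eq:A1}
\frac v\pi\int_{-\infty}^\infty\frac{R(p(0)\|p(s))}{s^2+v^2}\,ds\le\sum_op_o(0)\ln\frac{p_o(0)}{p_o(iv)} .
\end{equation}

\emph{Expansion for small $v$.}
The numbers $z_{iv}$ are real, with $|1-z_{iv}|\le vh$ and $1-z_{iv}^2\le2vh$. Hence, as multiplication operators,
\begin{equation}\label{eq:A2}
|G_j(iv)-G_j(0)|\le\min\{2,vN_j(h)\},\qquad 1-|G_j(iv)|^2\le2vN_j(h).
\end{equation}
For $n\ge0$, the quantity $\min\{2,vn\}^2/v$ is at most $2n$ and tends to zero with $v$. Dominated convergence therefore gives $\|[G_j(iv)-G_j(0)]\Psi_j(0)\|=o(\sqrt v)$. By induction over the stages,
\begin{equation}\label{eq:A3}
\|\Psi_j(iv)-\Psi_j(0)\|=o(\sqrt v),\qquad\|\Psi(iv)-\Psi(0)\|=o(\sqrt v).
\end{equation}
Adding the squared norm lost at each stage, and using (\ref{eq:A2}) and (\ref{eq:A3}), we get
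\begin{equation}\label{eq:A4}
1-\|\Psi(iv)\|^2=\sum_j\left\|\left(1-|G_j(iv)|^2\right)^{1/2}\Psi_j(iv)\right\|^2\le2v\,n_\phi(h)+o(v).
\end{equation}

If $p_o(0)>0$, then $p_o(iv)-p_o(0)=o(\sqrt v)$ by (\ref{eq:A3}). The corresponding term in (\ref{eq:A1}) is thus $p_o(0)-p_o(iv)+o(v)$. If $p_o(0)=0$, then $p_o(iv)=o(v)$, again by (\ref{eq:A3}). The right-hand side of (\ref{eq:A1}) therefore equals $1-\|\Psi(iv)\|^2+o(v)$.

Divide (\ref{eq:A1}) by $2v$ and let $v\to0$. Monotone convergence and (\ref{eq:A4}) give
\begin{equation}
\frac1{2\pi}\int_{-\infty}^\infty R(p(0)\|p(s))\,\frac{ds}{s^2}\le n_\phi(h).
\end{equation}
Since $ds/s^2=dy/[4\sin^2(y/2)]$, this is (\ref{eq:sumrule}). \qed

\section{Photon Flux of the Robust Filter}\label{app:flux}

Here, we bound (\ref{eq:flux}) for the potential (\ref{eq:V}). Suppose that $u$ has Lipschitz constant $\Lambda$ and that $|u|\le M$. Using $2|\sin(y/2)|\ge2|y|/\pi$ in (\ref{eq:seminorm}), we get
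\begin{equation}\label{eq:B1}
\|u\|_x^2\le\frac\pi4\int_{-\infty}^\infty\min\left\{\Lambda^2,\frac{4M^2}{y^2}\right\}dy=2\pi\Lambda M .
\end{equation}
The function $u(x+\cdot)-u(\cdot)$ has Lipschitz constant at most $2\Lambda$ and is bounded by $\Lambda|x|$. By (\ref{eq:B1}) and the triangle inequality,
\begin{equation}\label{eq:B2}
\|u\|_x\le\|u\|_0+2\Lambda\sqrt{\pi|x|}.
\end{equation}

For $V_0'$, Eq.~(\ref{eq:B1}) gives $\|V_0'\|_x^2\le2\pi/w^3$. The function $u_1=\chi(|x|)\sin x$ has Lipschitz constant at most $1+(1+\gamma)/\gamma\le3/\gamma$. Moreover,
\begin{equation}
\|u_1\|_0^2=\frac1\pi\int_{-\pi}^\pi\chi(|y|)^2\cos^2\frac y2\,dy\le\frac{S+2\gamma\delta}\pi\le(1+\gamma)^2\frac S\pi .
\end{equation}
Combining these bounds with (\ref{eq:B2}), we obtain
\begin{equation}\label{eq:pointwise}
\frac{\sqrt\kappa}2\|V'\|_x\le\theta\sqrt\kappa\left[(1+\gamma)\sqrt{\frac S\pi}+\frac6\gamma\sqrt{\pi|x|}\right]+\sqrt{\frac{\pi\kappa}{2w^3}} .
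\end{equation}
The same argument applies to Fej\'er means of high order, with an arbitrarily small change in the first term.

Now take the root mean square of (\ref{eq:pointwise}) in the stationary state, where $\av{|e|}\le\sqrt6\,w$. Since $S\ge\delta$, $w=\gamma^4\delta$ and $6^{5/4}\pi<30$,
\begin{equation}
\frac6\gamma\sqrt{\pi\sqrt6\,w}\le30\gamma\sqrt{\frac S\pi}.
\end{equation}
Minkowski's inequality then bounds $\sqrt{\N_V}$ by the right-hand side of (\ref{eq:fluxbound}).

\section{Pulses with a Prescribed Error Law}\label{app:pulse}

For a trigonometric polynomial $U=\sum_kU_ke^{ikx}$, define $\mathcal TU=-\frac12\sum_k|k|U_ke^{ikx}$. Checking each exponential shows that
\begin{equation}\label{eq:T}
\mathcal TU(x)=\frac1{2\pi}\int_0^\pi\frac{U(x+y)+U(x-y)-2U(x)}{4\sin^2(y/2)}\,dy
=\frac1{4\pi}\,{\rm p.v.}\!\int_{-\pi}^\pi U'(y)\cot\frac{y-x}2\,dy .
\end{equation}

\begin{lemma}\label{lem:pulse}
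Consider a single-mode pulse that passes through the sample once and undergoes a canonical phase measurement. Its error $\xi$ is independent of the phase.

(i) Let $U$ be a real trigonometric polynomial and $0\le\rho<1$. There is a pulse whose error density is proportional to $|1-\rho e^{ix}|^{-4}\exp[-U(x)]$, and whose mean photon number is at most
\begin{equation}
\frac{2\rho}{1-\rho}+\max\mathcal TU\le\frac{2\rho}{1-\rho}+\frac{\pi^2}8\max|U''| .
\end{equation}

(ii) Let $\beta\ge0$ and $0<w<1$. There is a pulse with mean photon number at most $\beta S/\pi+2/w$ such that $\ln\av{\exp[\beta\ell(\xi)]}\le2\beta w^2$. For $\beta=0$, it satisfies $\av{\ell(\xi)}\le2w^2$.
\end{lemma}

\begin{proof}
For a state $\sum_nf_n|n\rangle$, put $f(z)=\sum_nf_nz^n$. The error density is $|f(e^{ix})|^2/(2\pi)$, whatever the phase. The mean photon number is the expectation of ${\rm Re}[zf'(z)/f(z)]$ at $z=e^{i\xi}$.

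(i) Choose a polynomial $A$ with ${\rm Re}\,A(e^{ix})=U(x)$, and take $f\propto(1-\rho z)^{-2}\exp[-A(z)/2]$. On the unit circle,
\begin{equation}
{\rm Re}\frac{zf'}f={\rm Re}\frac{2\rho z}{1-\rho z}+\mathcal TU .
\end{equation}
This gives the first bound. The second follows from the first integral in (\ref{eq:T}).

(ii) The second integral in (\ref{eq:T}) also defines $\mathcal T\ell$. Here $\ell'=2\sin y$ for $|y|<\delta$, and $\ell'=0$ otherwise. Direct integration gives, for almost every $x$,
\begin{equation}
\pi\,\mathcal T\ell(x)=\delta\cos x+\sin\delta+\sin x\,\ln\left|\frac{\sin[(\delta-x)/2]}{\sin[(\delta+x)/2]}\right| .
\end{equation}
The last term is nonpositive, because $\sin^2[(\delta+x)/2]-\sin^2[(\delta-x)/2]=\sin\delta\sin x$. Hence $\mathcal T\ell\le S/\pi$. Taking Fej\'er means commutes with $\mathcal T$ and preserves this bound.

Apply (i) with $\rho=1-w$ and with $U$ a Fej\'er mean of $\beta\ell$. This gives the stated photon number. Let $\av{\cdot}_\rho$ refer to the density proportional to $|1-\rho e^{ix}|^{-4}$. Parseval's identity gives $\av{|1-\rho z|^2}_\rho=(1-\rho^2)^2/(1+\rho^2)$. Since $|1-\rho z|^2=w^2+\rho|1-z|^2$ on the circle,
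\begin{equation}
\av{\ell}_\rho\le\av{|1-z|^2}_\rho=\frac{2w^2}{1+\rho^2}<2w^2 .
\end{equation}
This settles the case $\beta=0$. For $\beta>0$, as the order of the Fej\'er mean increases, $\ln\av{\exp(\beta\ell)}$ tends to
\begin{equation}
-\ln\av{\exp(-\beta\ell)}_\rho\le\beta\av{\ell}_\rho<2\beta w^2 .
\end{equation}
A mean of sufficiently high order therefore gives the required pulse.
\end{proof}

\end{document}
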